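\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{define}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SF}{\mathcal{F}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\covol}{\mathrm{covol}}
\newcommand{\tO}{\tilde{O}}

\title{Agnostic learning of linear reject option classifiers\\ in subexponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
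A reject option classifier is usually built from a classifier and an uncertainty score, and both are often linear. Without assumptions on the data, the known methods for competing with the best such pair take time exponential in the number $d$ of features. We give an algorithm that takes time $\exp(\tO(d^{6/7}/\eps^3))$ for accuracy $\eps$ when the features are Boolean or are integers with polylogarithmically many bits. The input distribution, the label noise and the weights of the competitors are arbitrary. The algorithm learns one classifier and one score, which compete with the best linear pair at every reject cost and at every coverage simultaneously. At full coverage it is, to our knowledge, the first distribution-free agnostic learner for halfspaces on $\{0,1\}^d$ with running time $2^{o(d)}$. The proof splits the data into cells with Gaussian-like moments. In each cell, either a given halfspace is close to a polynomial of low degree, or a direction correlated with it can be guessed by evaluating a Stein discrepancy at a random complex point.
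\end{abstract}

\section{Introduction}

When wrong predictions are expensive, it pays to let a classifier decline some of its inputs. The designer must then decide both what to predict and when to predict it.

For a known distribution the answer is well understood. \citet{Chow70} solved the cost-based model, which puts a price on rejection. \citet{FPV21} solved the bounded-improvement model of \citet{Pie05} and the bounded-coverage model. In all three models it is optimal to use the Bayes classifier and to threshold its conditional risk.

For an unknown distribution, \citet{FPV21} first train a classifier and then fit a linear uncertainty score by minimizing a convex loss. Their guarantee is Fisher consistency, which refers to minimization over all functions. It does not compare the result with the best linear score, or with the best pair of a linear classifier and a linear score. They leave simultaneous learning of the two components as an open problem.

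The difficulty is computational. A polynomial number of examples identifies a nearly best linear pair, but exhaustive search for it takes time $2^{\Theta(d)}$ at constant accuracy. Already without rejection this is agnostic learning of halfspaces. For that problem polynomial time is ruled out under cryptographic assumptions \citep{Tie23}. The subexponential algorithms we know of need a special input distribution, a large margin, or a restriction on the labels.

This article removes these three requirements. Its contributions are the following.
\begin{enumerate}
\item We learn a classifier and an uncertainty score jointly, under an arbitrary distribution, in time $\exp(\tO(d^{6/7}b^{4/7}/\eps^3))$ for $b$-bit integer features. For every reject cost, thresholding the score comes within $\eps$ of the best strategy built from a constant number of halfspaces. The same pair competes with these strategies along the whole Risk-Coverage (RC) curve.
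\item At full coverage we obtain agnostic learning of halfspaces, and of any function of a constant number of halfspaces, within the same time. The weights may be arbitrary real numbers.
\item Both results follow from an approximation theorem. For every set of integer points we construct a linear space of subexponential dimension that approximates every halfspace on most of the points.
\end{enumerate}
The result concerns the complexity of the problem and is not meant as a practical method. The learned functions are not themselves linear, and the number of examples is of the same order as the running time.

Section~\ref{sec:models} states the problem and the main result, and Section~\ref{sec:learning} describes the algorithm. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}. All proofs are in the Appendix.

\section{Reject Option Models with Linear Competitors}\label{sec:models}

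The input space is $\SX=\{-2^b,\dots,2^b\}^d$, where $1\le b\le d^{1/4}$. The label set $\SY$ has $Y$ elements, and $\ell\colon\SY\times\SY\to[0,1]$ is a known loss. Examples are drawn independently from an arbitrary distribution $p(x,y)$. A \emph{selective classifier} $(h,c)$ predicts $h(x)\in\SY$ with probability $c(x)$ and rejects otherwise. A \emph{halfspace} is a set $\{f>0\}$ or $\{f\ge0\}$, where $f$ is an affine function with real coefficients.

\begin{define}
The class $\SC_k$ consists of all $(h,c)$ for which there are $k$ halfspaces such that $h(x)$ and $c(x)$ depend only on which of them contain $x$.
\end{define}

For $k=Y(Y+3)/2$, this class contains every linear multiclass classifier combined with a randomized threshold on a linear score. The score may have separate weights for each predicted label, as in the experiments of \citet{FPV21}.

We treat $k$ and $Y$ as constants. The symbol $\tO$ hides factors polynomial in $\log(d/\eps)$. Running times count operations on real numbers, with elementary functions, Gaussian sampling, eigendecomposition and linear programming taken as polynomial-time primitives.

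\subsection{Cost-based model}

For a reject cost $t\in[0,1]$ let
\[
R_t(h,c)=\EE\big[\ell(y,h(x))\,c(x)+t\,(1-c(x))\big],\qquad \OPT(t)=\min_{(h,c)\in\SC_k}R_t(h,c).
\]
Given a score $\hat s\colon\SX\to[0,1]$, let $\hat c_{t,\nu}(x)$ equal $1$ if $\hat s(x)<t$, equal $\nu$ if $\hat s(x)=t$, and equal $0$ if $\hat s(x)>t$.

\begin{problem}[Agnostic learning for all reject costs]\label{prob:main}
Given examples and $\eps>0$, find a classifier $\hat h$ and a score $\hat s$ such that
\begin{equation}\label{eq:goal}
R_t(\hat h,\hat c_{t,\nu})\le\OPT(t)+\eps\qquad\text{for all }t,\nu\in[0,1].
\end{equation}
\end{problem}

The best competitor may change with $t$, whereas $\hat h$ and $\hat s$ may not.

\begin{theorem}\label{thm:main}
Let $\eps,\beta\in(0,1/2)$. There is a randomized algorithm that, for every distribution $p(x,y)$, solves Problem~\ref{prob:main} with probability at least $1-\beta$. The number of examples, the running time, and the time to evaluate $\hat h$ and $\hat s$ are at most
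\[
\exp\!\big(\tO(d^{6/7}b^{4/7}/\eps^{3})\big)\cdot\log^2(1/\beta).
\]
\end{theorem}

\subsection{Bounded-coverage and bounded-improvement models}

The \emph{coverage} is $\phi(c)=\EE\,c(x)$, and the \emph{selective risk} is $R_S(h,c)=\EE[\ell(y,h(x))c(x)]/\phi(c)$. For each $\omega\in(0,1]$ some $\hat c_{t,\nu}$ has coverage $\omega$, and we denote it by $\hat c_\omega$. The RC curve of $(\hat h,\hat s)$ is the map $\omega\mapsto R_S(\hat h,\hat c_\omega)$. We compare it with
\[
R^*(\omega)=\inf\{R_S(h,c)\mid (h,c)\in\SC_k,\ \phi(c)\ge\omega\}.
\]

\begin{corollary}\label{cor:rc}
If $(\hat h,\hat s)$ satisfies \eqref{eq:goal}, then the following hold.
\begin{enumerate}
\item[(i)] $R_S(\hat h,\hat c_\omega)\le R^*(\omega)+\eps/\omega$ for every $\omega\in(0,1]$.
\item[(ii)] Let $\lambda$ be a target risk. If some member of $\SC_k$ has coverage $\omega$ and selective risk at most $\lambda-\eps/\omega$, then $(\hat h,\hat c_\omega)$ meets the target with the same coverage.
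\item[(iii)] The area under the RC curve of $(\hat h,\hat s)$ is at most $\int_0^1R^*(\omega)\,d\omega+\eps(1+\log(1/\eps))$.
\end{enumerate}
\end{corollary}

\subsection{Summary}

One learned pair serves all three rejection models. Taking $\omega=1$ and the 0/1-loss in Corollary~\ref{cor:rc}(i) gives a statement about ordinary classification. Under any distribution on $\{0,1\}^d\times\{0,1\}$, a classifier whose error exceeds that of the best halfspace by at most $\eps$ can be found in time $\exp(\tO(d^{6/7}/\eps^3))$.

\section{Learning the classifier and the uncertainty function}\label{sec:learning}

The algorithm first builds features from the inputs, without looking at the labels. It then optimizes over these features by linear programming. The main step is the following theorem.

\begin{theorem}\label{thm:features}
Let $x_1,\dots,x_N\in\SX$ and $\eps\in(0,1/2)$. For some $D=\exp(\tO(d^{6/7}b^{4/7}/\eps^3))$ independent of $N$, a randomized algorithm running in time $\mathrm{poly}(N,D)$ returns at most $D$ vectors spanning a space $\SF\subseteq\RR^N$ such that, for every halfspace $H$,
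\[
\EE\ \min_{g\in\SF\cap[0,1]^N}\ \frac1N\sum_{i=1}^N\big|g_i-\mathbf 1_H(x_i)\big|\le4\eps .
\]
\end{theorem}

In Sections~\ref{sec:cells}--\ref{sec:tree} and Appendix~\ref{app:B} we use the parameters
\begin{equation}\label{eq:param}
\theta=d^{-1/7}b^{-3/7}\eps^{-2},\qquad \kappa=\frac{C_1\log^2d}{\theta},\qquad \delta=c_0\Big(\frac{\eps^2}{d^2\kappa}\Big)^{1/3},
\end{equation}
where $C_1$ is a large and $c_0$ a small absolute constant. By appending zero coordinates we may assume that $d$ exceeds any given absolute constant.

If $\theta>1$, then $d^{6/7}b^{4/7}\eps^{-3}\ge db$, and the indicators of the individual points of $\SX$ prove Theorem~\ref{thm:features}. So we assume $\theta\le1$. Since $b\le d^{1/4}$, we then have
\begin{equation}\label{eq:range}
d^{-1/4}\le\theta\le1,\qquad \eps\ge d^{-1/8},\qquad 1/d\le\delta\le d^{-2/3}.
\end{equation}

\subsection{Regular cells}\label{sec:cells}

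A \emph{cell} is a nonempty set $S\subseteq\{1,\dots,N\}$. We write $\EE_S$ and $\PP_S$ for the uniform distribution on $S$. Let $m$ be the dimension of the affine hull of its points. Centering and whitening them gives vectors $\xi_i\in\RR^m$ with $\EE_S\,\xi=0$ and $\EE_S\,\xi\xi^\top=I$. On $S$, the affine functions of $x$ are exactly the affine functions of $\xi$.

\begin{define}
A cell $S$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\|\xi_i\|^2\le m+2/\theta$ for all $i\in S$, and so $\|\xi_i\|^2\le2d$;
\item[(R2)] $\EE_S\langle Q,\xi\xi^\top-I\rangle^2\le\kappa\|Q\|_F^2$ for all real $m\times m$ matrices $Q$;
\item[(R3)] $\PP_S[\,|\xi\cdot\xi_j|\ge u\,]\le\exp(3-\theta u^2/(4d))$ for all $j\in S$ and $u>0$.
\end{enumerate}
\end{define}

We will split cells many times and restore regularity after each split. The next theorem bounds the total loss in cell size by a single potential.

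\begin{theorem}\label{thm:partition}
There are a function $\Phi$ on regular cells, with $0\le\Phi\le\Phi_{\max}=O(d(b+\log d))$, and a polynomial-time procedure that partitions any cell $U$ into regular cells, with the following property. Put $J(S)=\log|S|-\theta\Phi(S)$, and let $T$ be the part containing a uniformly random element of $U$. Then
\begin{enumerate}
\item[(a)] $\EE J(T)\ge\log|U|-\theta\Phi_{\max}-2$;
\item[(b)] $\EE J(T)\ge\log|U|-\theta\Phi(S)-4$ for every regular cell $S\supseteq U$.
\end{enumerate}
\end{theorem}

The function $\Phi$ is essentially the log-determinant of the covariance, measured relative to the integer lattice. This is the only place where the construction uses integrality of the features.

\subsection{Guessing a non-Gaussian direction}

A halfspace is easy to approximate on a cell unless many points lie close to its boundary. In that case the projection of the cell on the normal $w$ is far from Gaussian. Consider the Stein discrepancy
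\[
V(z)=\EE_S\big[(\xi-z)\,e^{z\cdot\xi}\big],\qquad z\in\mathbb C^m,
\]
where the dot product is bilinear. For standard Gaussian data $V$ would vanish identically.

\begin{theorem}\label{thm:direction}
Let $S$ be regular, let $w\in\RR^m$ be a unit vector, and suppose that $\PP_S[\,|w\cdot\xi-a|\le\eps/6\,]>\eps$ for some $a\in\RR$. Let the real and imaginary parts of $z$ be independent $\mathcal N(0,\frac\delta2I)$ vectors. With probability at least $\frac14\exp(-72/(\eps^2\delta))$, the real or the imaginary part of $V(z)$ is a nonzero vector $v$ with $|v\cdot w|\ge(\eps/11)\|v\|$.
\end{theorem}

For constant $\eps$, a uniformly random direction in $\RR^d$ has this correlation with probability $2^{-\Omega(d)}$. Theorem~\ref{thm:direction} replaces $d$ in the exponent by $1/\delta$.

\subsection{The tree of cells}\label{sec:tree}

Put $G=\lceil4\exp(72/(\eps^2\delta))\rceil$ and
\[
K=\big\lceil1200\,\eps^{-2}\log(4608\,d\kappa)\big\rceil,\quad R=K\big\lceil128\,\kappa\log(1/\eps)\big\rceil,\quad B=\theta\Phi_{\max}+2+R(\log d+4).
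\]
The algorithm of Theorem~\ref{thm:features} proceeds as follows.
\begin{enumerate}
\item Partition $\{1,\dots,N\}$ by Theorem~\ref{thm:partition}. The parts are the cells of depth $0$.
\item For each cell $S$ of depth less than $R$, draw $G$ independent vectors $z$. Normalize the real and imaginary parts of the vectors $V(z)$ to unit length, leaving zero vectors unchanged. This gives $2G$ \emph{candidates}.
\item For each candidate $v$ separately, group the points of $S$ by the value of $\lfloor22\,v\cdot\xi/\eps\rfloor$. Partition each group by Theorem~\ref{thm:partition}. The parts are the children of $S$ under $v$.
\item Discard a cell, without expanding it, if it has fewer than $e^{-B/\eps}N$ elements.
\item Let $\SF$ be spanned by the constant vector and by the products of the indicator of a retained cell with a monomial in $x$ of degree $O(\sqrt d/\eps^2)$.
\end{enumerate}
The algorithm does not know the halfspace, so it follows all candidates. For any one halfspace, the best candidates reduce the variance of its affine function until the polynomials suffice.

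\subsection{From features to a selective classifier}

Products of $k$ elements of $\SF$ approximate every member of $\SC_k$. For a fixed reject cost, the risk is linear in the probabilities of the actions, so minimizing it over the span of these products is a linear program. We solve this program on a grid of reject costs and group the inputs by the decisions of all the resulting rules. The outputs $\hat h$ and $\hat s$ are the empirical Bayes classifier and its conditional risk on these groups. Appendix~\ref{app:A} gives the details.

\section{Related Works}\label{sec:related}

Optimal strategies for a known distribution were derived by \citet{Chow70} and \citet{FPV21}. Convex surrogates for the cost-based model were studied by \citet{BW08}, \citet{RTA15} and \citet{CDM16}. \citet{GE17} choose a threshold for a given score, and \citet{KDH26} give minimax rates under class-conditional error constraints. These works do not provide a subexponential algorithm that competes with the best linear pair under every distribution.

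Efficient algorithms are known under further assumptions. For Gaussian inputs, \citet{HJ25} learn homogeneous halfspace selectors with error $\tO(\sqrt{\mathrm{opt}})$, and \citet{TV26} learn functions of halfspaces agnostically and properly. In the reliable model of \citet{KKM12}, where the competitor makes no errors on accepted inputs, \citet{KT14} learn majorities in time $2^{\tO(\sqrt d)}$.

The standard tool for agnostic learning is polynomial regression \citep{KKMS08}. At constant accuracy and under arbitrary distributions, it learns disjunctions in time $2^{\tO(\sqrt d)}$. A kernel method learns halfspaces of margin $\gamma$ in time $2^{\tO(1/\gamma)}$ \citep{SSS11}, which is already exponential for majorities. \citet{KS10} showed that features fixed in advance must number $2^{\Omega(d)}$ to approximate all majorities uniformly. Theorem~\ref{thm:features} avoids this bound because its features depend on the data and its error is an average.

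Two results are closest to ours. \citet{DKR25} combine data-dependent splitting with polynomial regression to learn disjunctions agnostically in time $2^{\tO(d^{1/3})}$. \citet{APS26} learn functions of a constant number of halfspaces in time $2^{\tO(\sqrt d)}$ when the labels are noise-free. Theorem~\ref{thm:main} covers general halfspaces and arbitrary noise together. Its exponent is larger, and unlike \citet{APS26} it needs features of bounded precision.

On the negative side, returning a nearly optimal halfspace is NP-hard \citep{GR09}. Superpolynomial lower bounds for arbitrary outputs hold under complexity assumptions \citep{Dan16,Tie23} and for statistical query algorithms \citep{NT22}.

Several of our ingredients have precedents. The search for regular cells is a penalized form of the minimum covariance determinant method \citep{Rou85}. Determinant potentials were used for outlier removal by \citet{BFKV98} and \citet{DV04}. Our greedy partition follows the density-restoring partition of \citet{GPW17}. Vectors of the form $\EE[\xi g(\xi)-\nabla g(\xi)]$ come from non-Gaussian component analysis \citep{BKSSM06}, and complex exponential reweighting appears in Fourier PCA \citep{GVX14}. Paying for a Gaussian vector that is slightly correlated with the target is an idea used by \citet{BKS17} and \citet{APS26}. Serving many losses with one predictor is the aim of omniprediction \citep{GKRSW22}. The new elements are the second-moment bound behind Theorem~\ref{thm:direction}, the lattice potential that pays for it across changes of dimension, and the bound on the depth of the tree that does not depend on the weights.

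\section{Conclusions}\label{sec:concl}

We have shown that a classifier and an uncertainty score can be learned together, in subexponential time and under any distribution on integer features of moderate precision, so that they compete with every linear pair in all three rejection models. The same algorithm learns halfspaces on the Boolean cube agnostically in time $2^{\tO(d^{6/7})}$ at constant accuracy.

Three questions remain. First, the exponent $6/7$ comes from balancing two estimates, and we have no reason to think it optimal. Second, our potential depends on the precision of the features, and we do not know whether time $2^{o(d)}$ is possible for arbitrary real inputs. Third, it is open whether the same running time can be reached with polynomially many examples.

\appendix

\section{Proofs of theorems from Section~\ref{sec:models}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:main}}

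The proof uses Theorem~\ref{thm:features}, which is proved in Appendix~\ref{app:B}. Put $\eta=1/\lceil7/\eps\rceil$. A \emph{rule} assigns to each $x$ numbers $\pi_y(x)\ge0$ with $\sum_y\pi_y(x)\le1$. It predicts $y$ with probability $\pi_y(x)$ and rejects otherwise. Its loss on an example $(x,y')$ is $t+\sum_y\pi_y(x)(\ell(y',y)-t)\in[0,1]$, and $R_t(\pi)$ denotes the expected loss.

\paragraph{One reject cost.} Fix $t$. Take $2n$ examples, and call the first $n$ the training half and the others the test half. Apply Theorem~\ref{thm:features} with accuracy $\eta/(16k)$ to all $2n$ inputs, listed in random order. Let $\SG\subseteq\RR^{2n}$ be the span of the coordinatewise products of $k$ elements of $\SF$, so that $\dim\SG\le D^k$.

Call an array $\pi=(\pi_y)_{y\in\SY}$ \emph{feasible} if $\pi_y\in\SG$, $\pi_y\ge0$ and $\sum_y\pi_y\le1$. Let $\hat\pi$ be a feasible array with the smallest average training loss. It is found by linear programming, without the test labels.

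We first bound its training loss. Let $\pi^*$ be the rule of a member of $\SC_k$ that attains $\OPT(t)$, with halfspaces $H_1,\dots,H_k$. Let $g^1,\dots,g^k\in\SF\cap[0,1]^{2n}$ be their best approximations. At the $i$-th input, apply $\pi^*$ to independent random bits with means $g^1_i,\dots,g^k_i$ and take the expectation. The result is multilinear in $g^1,\dots,g^k$, and $\SF$ contains the constants, so it is a feasible array. Its loss at $i$ differs from that of $\pi^*$ by at most $\sum_j|g^j_i-\mathbf 1_{H_j}(x_i)|$. Hence the expected training loss of $\hat\pi$ is at most
\[
\OPT(t)+2k\cdot\frac{4\eta}{16k}=\OPT(t)+\frac\eta2 .
\]

For a feasible $\pi$, the test loss minus the training loss equals $\frac1n\sum_y\langle\pi_y,e_y\rangle$. Here $e_y(i)=\pm(\ell(y_i,y)-t)$, with the plus sign on the test half. If $\Pi$ is the orthogonal projection on $\SG$, then $\langle\pi_y,e_y\rangle\le\sqrt{2n}\,\|\Pi e_y\|$.

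Pair example $i$ with example $n+i$, and condition on the unordered pairs and on $\SG$. Which member of each pair lies in the test half is then decided by independent fair coins. So $\EE\,e_ye_y^\top\preceq2I$ and $\EE\|\Pi e_y\|^2\le2D^k$. The expected supremum of the difference over feasible arrays is therefore at most $2Y\sqrt{D^k/n}$. For $n=\lceil16Y^2D^k/\eta^2\rceil$, the expected test loss of $\hat\pi$ is at most $\OPT(t)+\eta$.

To obtain a rule on all of $\SX$, store the training examples, the test inputs, the random choices of the algorithm, and a uniformly random test position $j$. Given $x$, put $x$ in position $j$, compute $\hat\pi$, and return its $j$-th entries. The expected risk of this rule equals the expected test loss above.

By Markov's inequality, the rule has risk at most $\OPT(t)+2\eta$ with probability at least $\eta/2$. Construct $O(\eta^{-1}\log(1/(\eta\beta)))$ independent rules, estimate their risks to within $\eta/2$ on fresh examples, and keep the best. With probability at least $1-\eta\beta/4$, it has risk at most $\OPT(t)+3\eta$.

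\paragraph{All reject costs.} Do this for $t=0,\eta,2\eta,\dots,1$. All runs succeed with probability at least $1-\beta/2$. Round the probabilities of each rule down to multiples of $\eta/Y$, which changes its risk by at most $\eta$. Both $R_t(\pi)$ and $\OPT(t)$ are $1$-Lipschitz in $t$. So for every $t\in[0,1]$, one of the rounded rules has risk at most $\OPT(t)+5\eta$.

Let $\Sigma(x)$ be the list of values of all rounded rules at $x$. It takes at most $P=(1+Y/\eta)^{Y(1+1/\eta)}$ values. From $O((PY+\log(1/\beta))/\eta^2)$ fresh examples, form the empirical distribution of $(\Sigma(x),y)$. With probability at least $1-\beta/2$, it is within $\eta$ of the true distribution in total variation.

Let $\hat h(x)$ minimize the empirical conditional loss given $\Sigma(x)$, and let $\hat s(x)$ be the minimum. For unseen values of $\Sigma$, choose any label and the score $1$. Minimizing separately for each value of $\Sigma$ shows that $(\hat h,\hat c_{t,\nu})$ has the smallest empirical risk at cost $t$ among all rules that depend only on $\Sigma$. The rounded rules are among these. Hence $R_t(\hat h,\hat c_{t,\nu})\le\OPT(t)+7\eta$, which gives \eqref{eq:goal}. The quantities $n$, $D^k$ and $P$ are all $\exp(\tO(d^{6/7}b^{4/7}/\eps^3))$, and the stated bounds follow. \qed

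\subsection{Proof of Corollary~\ref{cor:rc}}

Write $\hat c_\omega=\hat c_{t,\nu}$. Let $(h,c)\in\SC_k$ have $\phi(c)\ge\omega$, and put $c'=c\,\omega/\phi(c)$. Then $(h,c')\in\SC_k$ has coverage $\omega$ and the same selective risk as $(h,c)$. By \eqref{eq:goal},
\[
\omega R_S(\hat h,\hat c_\omega)+t(1-\omega)\le R_t(h,c')+\eps=\omega R_S(h,c)+t(1-\omega)+\eps .
\]
This proves (i), and (ii) follows from (i). For (iii), the difference $R_S(\hat h,\hat c_\omega)-R^*(\omega)$ is at most $\min(1,\eps/\omega)$, whose integral is $\eps(1+\log(1/\eps))$. \qed

\section{Proofs of theorems from Section~\ref{sec:learning}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:features}}

The proof uses Theorems~\ref{thm:partition} and~\ref{thm:direction}, which are proved below. Fix a halfspace $H$. On the given points it can be written as $\{f>0\}$, where $f$ is affine and vanishes at none of them. Let $\sigma(S)$ be the standard deviation of $f$ on a regular cell $S$. Call $S$ \emph{terminal} if
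\[
\PP_S\big[\,|f|\le\eps\,\sigma(S)/6\,\big]\le\eps .
\]
A cell with $\sigma(S)=0$ is terminal. On any other cell, $f=\sigma(S)(Z-a)$, where $a\in\RR$ and $Z=w\cdot\xi$ for a unit vector $w$.

For the analysis, consider the tree without step 4. Choose $i$ uniformly from $\{1,\dots,N\}$, and let $S_0$ be the cell of depth $0$ that contains it. If $S_j$ is terminal, put $S_{j+1}=S_j$. Otherwise select the candidate $v$ of $S_j$ with the largest $|v\cdot w|$, and let $S_{j+1}$ be the child under $v$ that contains $i$. Given the process up to $S_j$, the index $i$ is uniform in $S_j$, and the candidates of $S_j$ have not yet been used. For a fixed tree, the possible cells $S_R$ form a partition of $\{1,\dots,N\}$.

\paragraph{The variance decreases.} Suppose $S_j$ is not terminal. By Theorem~\ref{thm:direction} and the choice of $G$, we have $|v\cdot w|\ge\eps/11$ with probability at least $1/2$.

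In that case let $\psi$ be $v\cdot\xi$ rounded down to a multiple of $\eps/22$. It is constant on each child, and it satisfies $|\EE_{S_j}Z\psi|\ge\eps/22$ and $\EE_{S_j}\psi^2\le(1+\eps/22)^2$. By the Cauchy--Schwarz inequality, the conditional mean of $Z$ given the child has variance at least $(\eps/24)^2$. Whatever $v$ is, splitting does not increase the average conditional variance.

Let $W_j=\sigma(S_j)^2$ if $S_j$ is not terminal, and $W_j=0$ otherwise. We have shown that
\begin{equation}\label{eq:decay}
\EE[W_{j+1}\mid\text{process up to }S_j]\le(1-\eps^2/1200)\,W_j .
\end{equation}

\paragraph{The process stops.} Condition on a non-terminal $S_j$, and put $\sigma=\sigma(S_j)$. Condition (R2) with $Q=ww^\top$ gives $\EE Z^4\le\kappa+1\le2\kappa$. Hence $\EE(Z-a)^4\le16\kappa(1+a^2)^2$, while $\EE(Z-a)^2=1+a^2$. By the Paley--Zygmund inequality,
\[
\PP\big[\,|f(x_i)|\ge\sigma/2\,\big]\ge\frac1{64\kappa}.
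\]
If $S_{j+K}$ is not terminal, it contains a point with $|f|\le\eps\sqrt{W_{j+K}}/6$. By (R1), all its points then satisfy $|f|\le3\sqrt{dW_{j+K}}$. If in addition $|f(x_i)|\ge\sigma/2$, then $W_{j+K}\ge\sigma^2/(36d)$. By \eqref{eq:decay} and Markov's inequality, this has probability at most
\[
36d\,(1-\eps^2/1200)^K\le\frac1{128\kappa}.
\]
So $S_{j+K}$ is terminal with conditional probability at least $1/(128\kappa)$. By the choice of $R$, the cell $S_R$ is terminal with probability at least $1-\eps$.

\paragraph{The cells stay large.} By (R1) and \eqref{eq:range}, step 3 forms $O(\sqrt d/\eps)\le d$ groups. So the group $U$ containing $i$ satisfies $\EE\log|U|\ge\log|S_j|-\log d$. Theorem~\ref{thm:partition}(b) then gives $\EE J(S_{j+1})\ge\EE J(S_j)-\log d-4$. Using part (a) for $S_0$ and $\log|S_R|\ge J(S_R)$, we get $\EE\log(N/|S_R|)\le B$. By Markov's inequality, with probability at least $1-\eps$, step 4 retains $S_R$ and hence all its ancestors.

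\paragraph{The approximation.} We define $g$ on each possible cell $S=S_R$. If $S$ is discarded or not terminal, put $g=0$. Otherwise, if $\sigma(S)=0$, use the constant value of $\mathbf 1_H$.

In the remaining case, take the function of $Z$ that is $0$ below $a-\eps/6$, is $1$ above $a+\eps/6$, and is linear in between. It is $(3/\eps)$-Lipschitz. Jackson's theorem states that an $A$-Lipschitz function on $[-1,1]$ is uniformly within $O(A/q)$ of a polynomial of degree $q$. So some polynomial $P$ of degree $O(\sqrt d/\eps^2)$ is within $\eps/2$ of our function for $|Z|\le\sqrt{2d}$. Put $g=(P(Z)+\eps/2)/(1+\eps)$ on $S$. Then $0\le g\le1$, and $|g-\mathbf 1_H|\le\eps$ on all but an $\eps$ fraction of $S$.

Thus $g\in\SF\cap[0,1]^N$, and its expected average error is at most $2\eps+\eps+\eps$.

\paragraph{The size of the tree.} Number the candidates of each cell from $1$ to $2G$. The cells reached by a fixed sequence of candidate numbers are disjoint, so at most $e^{B/\eps}$ of them are retained. There are therefore at most $(R+1)(2G)^Re^{B/\eps}$ retained cells, each with $(d+1)^{O(\sqrt d/\eps^2)}$ monomials. By \eqref{eq:param}, $R=\tO(1/(\theta\eps^2))$, and
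\begin{align*}
R\log(2G)&=\tO\big(d^{2/3}\theta^{-4/3}\eps^{-14/3}\big)=\tO\big(d^{6/7}b^{4/7}\eps^{-2}\big),\\
B/\eps&=\tO\big((\theta db+R)/\eps\big)=\tO\big(d^{6/7}b^{4/7}\eps^{-3}\big).
\end{align*}
This gives the bound on $D$. Expanding one cell takes time $G\cdot\mathrm{poly}(N,d)$. \qed

\subsection{Proof of Theorem~\ref{thm:partition}}

Put $\tilde x_i=(1,x_i)\in\ZZ^{d+1}$ and $L=d^2$. For a cell $S$, let $E_S$ be the span of its vectors $\tilde x_i$, let $r_S=\dim E_S=m+1$, and let $\Lambda_S=\ZZ^{d+1}\cap E_S$. The map $\tilde x_i\mapsto(1,\xi_i)$ extends to a linear bijection $E_S\to\RR^{r_S}$. We call its values \emph{$S$-coordinates}. In them the second moment matrix of $S$ is the identity. Write $\covol_S$ for the covolume of a lattice within its span, in $S$-coordinates, and define
\[
\Phi(S)=-2\log\covol_S(\Lambda_S)+5r_S\log L,\qquad J(S)=\log|S|-\theta\Phi(S).
\]

A point of $S$ is \emph{short} if its norm in $S$-coordinates is at most $L$. The cell is \emph{full} if its short points span $E_S$. Regular cells are full, by (R1).

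For a full cell, Hadamard's inequality gives $\covol_S(\Lambda_S)\le L^{r_S}$, and so $\Phi(S)\ge0$. For the upper bound, the Euclidean covolume of $\Lambda_S$ is at least $1$, because its Gram determinant is a positive integer. The eigenvalues of $\EE_S\tilde x\tilde x^\top$ are at most $(d+1)4^b$. Hence every cell satisfies
\[
\Phi(S)\le\Phi_{\max}:=(d+1)\log\big((d+1)4^bL^5\big).
\]

To \emph{clean} a cell $U$, replace it by the set of its short points, and repeat until it is full. Denote the result by $U^\circ$. Each step lowers the dimension. Since the mean squared norm is at most $d+1$, each step removes at most a fraction $(d+1)/L^2$ of the points. Therefore
\begin{equation}\label{eq:clean}
\log(|U|/|U^\circ|)\le(r_U-r_{U^\circ})\cdot2(d+1)/L^2\le1 .
\end{equation}

For a cell $U\subseteq S$, let $a_1\ge\dots\ge a_{r_S}\ge0$ be the eigenvalues of the second moment matrix of $U$ in $S$-coordinates, and put
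\[
\Delta(U|S)=\sum_j\log\max(a_j,L^{-2}).
\]

\begin{lemma}\label{lem:potential}
If $S$ is full and $U\subseteq S$ is a cell, then $J(U^\circ)\ge\log|U|-\theta\Phi(S)-\theta\Delta(U|S)$.
\end{lemma}

\begin{proof}
Put $T=U^\circ$, $r=r_S$, $r'=r_T$ and $\gamma=\log(|U|/|T|)$. Let $a'_1\ge\dots\ge a'_{r'}$ be the nonzero eigenvalues of the second moment matrix of $T$ in $S$-coordinates. Then
\[
\covol_T(\Lambda_T)^2=\covol_S(\Lambda_T)^2\Big/\prod_ja'_j .
\]
Since $S$ is full, some $r-r'$ short points of $S$ extend $\Lambda_T$ to a sublattice of $\Lambda_S$ of rank $r$. Hence $\covol_S(\Lambda_S)\le L^{r-r'}\covol_S(\Lambda_T)$. Also $a'_j\le e^\gamma a_j$, because $T\subseteq U$. These facts give
\[
\Phi(T)-\Phi(S)\le\sum_{j\le r'}\log a'_j-3(r-r')\log L\le\Delta(U|S)+r\gamma-(r-r')\log L .
\]
It remains to check that $(1+\theta r)\gamma\le\theta(r-r')\log L$. This follows from \eqref{eq:clean}, $L=d^2$ and $\theta\ge d^{-1/4}$.
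\end{proof}

For a cell $S$ with $m\ge1$, let $q=\langle Q,\xi\xi^\top-I\rangle$, where $Q$ maximizes $\EE_Sq^2$ subject to $\|Q\|_F=1$. Finding $Q$ is an eigenvector computation. For $m=0$ put $q=0$. The \emph{test sets} of $S$ are the nonempty sets among
\[
S\setminus\{j\},\qquad\{|\xi\cdot\xi_j|\ge u\},\qquad\{q\ge u\},\qquad\{q\le-u\}\qquad(j\in S,\ u>0).
\]
There are $O(|S|^2)$ of them. A full cell $S$ is \emph{stable} if every test set $U$ satisfies
\begin{equation}\label{eq:stable}
\theta\Delta(U|S)\ge-\log(|S|/|U|).
\end{equation}

\begin{lemma}\label{lem:stable}
Stable cells are regular.
\end{lemma}

\begin{proof}
Put $n=|S|$ and $r=r_S$.

\emph{Condition (R1).} Let $\rho=1+\|\xi_j\|^2$. We must show that $\rho\le r+2/\theta$. Always $\rho\le n$, so assume $n>r+2/\theta$. Then $n-1>r+1/\theta$.

Put $s=\log(n/(n-1))\le1/(n-1)$. The eigenvalues for $S\setminus\{j\}$ are $e^s$, repeated $r-1$ times, and $e^s(1-\rho/n)$. By \eqref{eq:stable},
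\[
\log\max(1-\rho/n,L^{-2})\ge-s(r+1/\theta)\ge-\frac{r+1/\theta}{n-1}\ge-1 .
\]
So the maximum is $1-\rho/n$, and $\rho/n\le(r+1/\theta)/(n-1)$. This gives $\rho\le r+1/\theta+1\le r+2/\theta$.

Now let $U$ be a test set with $|U|=\alpha n$. By (R1), $\sum_ja_j\le r+2/\theta$. For all $a\ge0$,
\[
a-1-\log\max(a,L^{-2})\ge\frac{(a-1)^2}{2\max(a,1)} .
\]
For $a\ge L^{-2}$ this follows from $a-1-\log a=\int_1^a(1-1/u)\,du$. For $a<L^{-2}$ the left side is at least $2\log L-1\ge1/2$. Summing over the eigenvalues and using \eqref{eq:stable}, we get
\begin{equation}\label{eq:spectrum}
\sum_j\frac{(a_j-1)^2}{2\max(a_j,1)}\le\frac{2+\log(1/\alpha)}{\theta}.
\end{equation}

\emph{Condition (R3).} The first term in \eqref{eq:spectrum} is at least $a_1/2-1$, so $a_1\le(6+2\log(1/\alpha))/\theta$. For $U=\{|\xi\cdot\xi_j|\ge u\}$ we have $a_1\ge u^2/\|\xi_j\|^2\ge u^2/(2d)$. Hence $\alpha\le\exp(3-\theta u^2/(4d))$.

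\emph{Condition (R2).} For $U=\{q\ge u\}$ or $U=\{q\le-u\}$ we have $u^2\le(\EE_Uq)^2\le\sum_j(a_j-1)^2$. Since $a_j\le1/\alpha$, inequality \eqref{eq:spectrum} gives $\alpha u^2\le2(2+\log(1/\alpha))/\theta$. Treating the case $\alpha<d^{-2}$ separately, we obtain
\[
\PP_S[\,|q|\ge u\,]\le2d^{-2}+\frac{O(\log d)}{\theta u^2}.
\]
By (R1), $|q|\le3d$. Thus $\EE_Sq^2\le1+\int_1^{3d}2u\,\PP_S[|q|\ge u]\,du=O(\log^2d/\theta)$. This is at most $\kappa$ when $C_1$ is large enough.
\end{proof}

\paragraph{The procedure.} Let $U'$ be the set of points of $U$ not yet assigned to a part. Start with $T=(U')^\circ$. While some test set $A$ of $T$ violates \eqref{eq:stable}, replace $T$ by $A^\circ$. Each replacement makes $T$ smaller and, by Lemma~\ref{lem:potential}, increases $J(T)$. When no violation remains, output $T$, remove it from $U'$, and start again. The procedure takes polynomial time, and its parts are regular by Lemma~\ref{lem:stable}.

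For a uniformly random $i\in U$, let $T$ be its part, and let $U'$ be the unassigned set just before $T$ was output. Then $J(T)\ge J((U')^\circ)$. If $i$ is the $j$-th last point to be assigned, then $|U'|\ge j$. Hence
\[
\EE\log\frac{|U|}{|U'|}\le\frac1{|U|}\sum_{j=1}^{|U|}\log\frac{|U|}j\le1 .
\]
By \eqref{eq:clean}, $J((U')^\circ)\ge\log|U'|-1-\theta\Phi_{\max}$, which proves (a).

If $U\subseteq S$ and $S$ is regular, then $\log u\le u-1$ and (R1) give $\Delta(U'|S)\le2/\theta+r_S/L^2\le3/\theta$. By Lemma~\ref{lem:potential}, $J((U')^\circ)\ge\log|U'|-\theta\Phi(S)-3$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:direction}}

Lemma~\ref{lem:signal} finds a point $\ii\tau w$ at which $V$ is correlated with $w$. Lemma~\ref{lem:noise} shows that $V$ changes little when noise of variance $\delta$ is added to every coordinate of that point. We write $\EE$ for $\EE_S$ and put $Z=w\cdot\xi$.

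\begin{lemma}\label{lem:signal}
There is $\tau\in[0,6/\eps]$ with $|w\cdot V(\ii\tau w)|\ge\eps/5$.
\end{lemma}

\begin{proof}
Let $\varphi(\tau)=\EE e^{\ii\tau Z}$ and $A=6/\eps$. Then $w\cdot V(\ii\tau w)=-\ii(\varphi'(\tau)+\tau\varphi(\tau))$. Suppose that this has modulus below $\eps/5$ on $[0,A]$. Integrating the derivative of $e^{\tau^2/2}\varphi(\tau)$ gives
\[
|\varphi(\tau)|\le e^{-\tau^2/2}+\frac\eps5\int_0^\tau e^{-(\tau^2-s^2)/2}ds\le e^{-\tau^2/2}+\frac{2\eps}5,
\]
because the integral is at most $\min(\tau,2/\tau)$. The same bound holds at $-\tau$. The Fej\'er kernel
\[
F(u)=\frac1A\int_{-A}^A\Big(1-\frac{|\tau|}A\Big)e^{\ii\tau u}d\tau=\Big(\frac{\sin(Au/2)}{Au/2}\Big)^2
\]
is nonnegative, and it is at least $0.9$ for $|u|\le1/A$. Therefore
\[
0.9\,\eps<\EE F(Z-a)\le\frac{\sqrt{2\pi}}A+\frac{2\eps}5<0.82\,\eps,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:noise}
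Let $\tau\in[0,6/\eps]$, and let $\zeta$ have the distribution of $z$ in Theorem~\ref{thm:direction}. With probability at least $1/2$,
\[
\|V(\ii\tau w+\zeta)-V(\ii\tau w)\|\le\eps/20 .
\]
\end{lemma}

\begin{proof}
Put $\chi=e^{\ii\tau Z}$, so that $|\chi|=1$. The difference equals $X-(\ii\tau w+\zeta)X_0$, where
\[
X=\EE\big[\chi(\xi\xi^\top-I)\big]\zeta+\sum_{j\ge2}\frac{\EE[\chi\,\xi\,(\zeta\cdot\xi)^j]}{j!},\qquad X_0=\sum_{j\ge1}\frac{\EE[\chi\,(\zeta\cdot\xi)^j]}{j!}.
\]
The law of $\zeta$ is invariant under multiplication by complex numbers of modulus one. So homogeneous polynomials in $\zeta$ of different degrees are orthogonal. Moreover, for real vectors $\xi,\xi'$,
\[
\EE_\zeta\big[(\zeta\cdot\xi)^j\,\overline{(\zeta\cdot\xi')^j}\big]=j!\,\delta^j(\xi\cdot\xi')^j .
\]
Let $(\xi',\chi')$ be an independent copy of $(\xi,\chi)$, and put $\Gamma=\xi\cdot\xi'$. Then
\begin{align}
\EE_\zeta\|X\|^2&=\delta\,\big\|\EE\chi(\xi\xi^\top-I)\big\|_F^2+\sum_{j\ge2}\frac{\delta^j}{j!}\,\EE\big[\chi\overline{\chi'}\,\Gamma^{j+1}\big],\label{eq:X}\\
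\EE_\zeta|X_0|^2&=\delta\,\|\EE\chi\xi\|^2+\sum_{j\ge2}\frac{\delta^j}{j!}\,\EE\big[\chi\overline{\chi'}\,\Gamma^{j}\big].\label{eq:X0}
\end{align}

\emph{Low-order terms.} Bessel's inequality gives $\|\EE\chi\xi\|\le1$. By duality, (R2) gives $\|\EE g(\xi\xi^\top-I)\|_F^2\le\kappa\,\EE|g|^2$ for every real function $g$ on $S$. Separating real and imaginary parts extends this to complex $g$. So the first term of \eqref{eq:X} is at most $\delta\kappa$. Taking $g=\chi\xi^{(l)}$, where $\xi^{(l)}$ is the $l$-th coordinate of $\xi$, gives
\[
\EE\big[\chi\overline{\chi'}\,\Gamma^3\big]=\sum_l\big\|\EE\chi\xi^{(l)}\xi\xi^\top\big\|_F^2\le\sum_l\Big(2\kappa+2d\,|\EE\chi\xi^{(l)}|^2\Big)\le4\kappa d .
\]

\emph{High-order terms.} We have $\EE\Gamma^2=m\le d$. By (R2), $\EE(u\cdot\xi)^4\le2\kappa\|u\|^4$ for every $u$. With (R1), this gives $\EE\Gamma^4\le8\kappa d^2$. By \eqref{eq:range}, $\theta/(d\delta^2)\ge d^{1/12}$. So (R1) and (R3) give, for large $d$,
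\[
\EE\big[\Gamma^4e^{\delta|\Gamma|}\,\mathbf 1_{\delta|\Gamma|>1}\big]\le(2d)^4\sum_{s\ge1}e^{s+1}\exp\big(3-d^{1/12}s^2/4\big)\le1 .
\]
The same bound holds with $\Gamma^2$ in place of $\Gamma^4$. Hence $\EE\Gamma^4e^{\delta|\Gamma|}\le23\kappa d^2$ and $\EE\Gamma^2e^{\delta|\Gamma|}\le3d$.

\emph{Conclusion.} The terms $j\ge3$ of \eqref{eq:X} sum to at most $\delta^3\EE\Gamma^4e^{\delta|\Gamma|}$. The terms $j\ge2$ of \eqref{eq:X0} sum to at most $\delta^2\EE\Gamma^2e^{\delta|\Gamma|}$. Since $\delta d\ge1$,
\[
\EE_\zeta\|X\|^2\le\delta\kappa+2\delta^2\kappa d+23\delta^3\kappa d^2\le26\,\delta^3\kappa d^2=26\,c_0^3\eps^2,\qquad\EE_\zeta|X_0|^2\le4\delta^2d .
\]
Also $\EE_\zeta\|\ii\tau w+\zeta\|^2\le36/\eps^2+\delta d$. By Markov's inequality, with probability at least $1/2$ all three squared norms are at most six times these bounds. In that event
\[
\|X\|^2\le156\,c_0^3\eps^2,\qquad\|(\ii\tau w+\zeta)X_0\|^2\le144\big(36\,\delta^2d/\eps^2+\delta^3d^2\big).
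\]
Here $\delta^3d^2\le c_0^3\eps^2$. Also $\delta^2d/\eps^2\le c_0^2\eps^{-2/3}d^{-1/3}\le c_0^2\eps^2$, because $\eps\ge d^{-1/8}$. The difference therefore has norm $O(c_0\eps)$, which is at most $\eps/20$ when $c_0$ is small enough.
\end{proof}

Take $\tau$ from Lemma~\ref{lem:signal}, and let $\Omega=\{z\mid\|V(z)-V(\ii\tau w)\|\le\eps/20\}$. The component of $V(\ii\tau w)$ orthogonal to $w$ equals that of $\EE\chi\xi$, so it has norm at most $1$. For $z\in\Omega$ we thus have $|w\cdot V(z)|\ge3\eps/20$, and the orthogonal component of $V(z)$ has norm at most $1+\eps/20$. So the real or the imaginary part $v$ of $V(z)$ satisfies $|v\cdot w|\ge\eps/10$, and
\[
\frac{|v\cdot w|}{\|v\|}\ge\frac{\eps/10}{\sqrt{(\eps/10)^2+(1+\eps/20)^2}}\ge\frac\eps{11}.
\]

By Lemma~\ref{lem:noise}, $\PP[\ii\tau w+\zeta\in\Omega]\ge1/2$. The density of the law of $\ii\tau w+\zeta$ with respect to the law of $z$ has second moment $e^{2\tau^2/\delta}$. The Cauchy--Schwarz inequality gives
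\[
\PP[z\in\Omega]\ge\tfrac14e^{-2\tau^2/\delta}\ge\tfrac14e^{-72/(\eps^2\delta)},
\]
which proves the theorem. \qed

\end{document}
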